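\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uxi}{\underline{\xi}}

\title{\bf Bounding the Bias of Synthetic Control Data Fusion\\ without Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Synthetic control data fusion estimates a causal effect for a unit that is never observed untreated, using weights learned from a second panel. Its main guarantee is a bias bound under a factor model, due to Yang, Lee, K\"ohler, and Ghassami. Their proof follows the usual route in the synthetic control literature, which solves for the latent factors by least squares and then controls the resulting remainder terms. In this paper, we give a shorter proof that omits this step. We take expectations in the model first, and observe that the mean of the weighted noise vector has a norm bounded independently of the length of the panel. The result then follows from the triangle inequality. The proof is self-contained and requires no additional assumptions. It also yields smaller constants and needs the matching conditions only in expectation.\\

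\noindent
{\bf Keywords:} Bias Bound; Data Fusion; Factor Model; Sub-Gaussian Noise; Synthetic Control
\end{abstract}

\section{Introduction}
\label{sec:intro}

Policies are often evaluated in situations where a single city or region was treated, so that its untreated outcome has to be inferred from other units. A common solution is to compare it with a weighted average of control units that resembles it on observed data. The difficulty is that the weights are fitted to noisy outcomes. A good fit may therefore reflect chance, and may leave the unobserved confounders unbalanced.

For the synthetic control method \citep{abadie2003}, this concern was addressed by \citet{abadie2010}, who bounded the bias under a factor model and perfect fit. Later bounds allow for unmatched covariates \citep{botosaru2019}, imperfect fit \citep{benmichael2021}, experimental designs \citep{abadiezhao2021}, and multiple outcomes \citep{sun2025}. \citet{yang2024} considered the case with no pre-intervention period, in which the weights must be learned in an auxiliary reference domain. Their main result (Theorem~4 of that paper) bounds the bias of the resulting estimator. As in \citep{abadie2010}, the proof inverts the Gram matrix of the loadings to express the latent imbalance through the observed mismatch and the noise, and takes expectations afterwards.

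In this paper, we show that the inversion is unnecessary if expectations are taken first. The bias depends on the shared latent factors only through their \emph{mean} imbalance, a nonrandom vector. This vector satisfies the same linear equations as the data, with the noise replaced by its own mean imbalance. By Jensen's inequality, the latter has a norm of order at most $\sqrt{\log J}$ for $J$ control units, regardless of the number of periods. Comparing the norms of the two sides of the equations finishes the proof.

The estimate for the noise is classical in nature, and we prove it in full in one display. It uses the exponential-moment argument behind the sub-Gaussian maximal inequality \citep[Section~2.5]{boucheron2013}, together with the device of testing a mean vector against itself, familiar from the level-1 inequality \citep{talagrand1996,odonnell2014}. It can also be deduced from the selection-bias bound of \citet{russo2020}. Our contribution is the observation that this estimate can replace the least-squares step. We are not aware of an earlier synthetic control bias bound proved in this way.

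Section~\ref{sec:desc} sets up the problem. Section~\ref{sec:sc} states the model and the results, and compares our argument with earlier ones. Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

\section{Problem Description}
\label{sec:desc}

We use the setting and notation of \citet{yang2024}. There are $J+1$ units, each observed in two domains. In the \emph{target domain}, unit $i$ has covariates $X_i\in\R^{d_t}$ and outcomes $Y_{i,s}$ for $1\le s\le S$. In the \emph{reference domain}, it has covariates $Z_i\in\R^{d_r}$ and outcomes $F_{i,t}$ for $1\le t\le T$, collected in a vector $\bar F_i\in\R^T$. The treatment indicator $A_{i,s}$ equals $1$ for the target unit $i=1$ and $0$ for the control units $2\le i\le J+1$, in every period $s$.

Write $Y_{i,s}^{(a)}$ for the potential outcome when the treatment is held at $a\in\{0,1\}$ throughout. The estimand is the time-averaged effect on the target unit,
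\[
\psi_0=\frac1S\sum_{s=1}^S\E\big[Y_{1,s}^{(1)}-Y_{1,s}^{(0)}\big].
\]
Observed and potential outcomes are linked in the usual way.

\begin{assumption}[Consistency]
\label{assm:cons}
In every period $s$, $Y_{1,s}=Y_{1,s}^{(1)}$, and $Y_{i,s}=Y_{i,s}^{(0)}$ for $i\ge2$.
\end{assumption}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\sum_i$ runs over the control units $2\le i\le J+1$. A random vector $V$ is \emph{sub-Gaussian with variance proxy $\sigma^2$} if it has mean zero and
\[
\E\big[e^{u^\top V}\big]\le e^{\sigma^2\|u\|^2/2}\qquad\text{for every nonrandom }u.
\]
In particular, this holds if the coordinates of $V$ are independent and each has variance proxy $\sigma^2$, since the expectation then factorizes.

\section{Synthetic Control Data Fusion}
\label{sec:sc}

\subsection{Estimator and Model}

Let $w=(w_2,\dots,w_{J+1})$ be data-dependent weights with $w_i\ge0$ and $\sum_iw_i=1$. The estimator of \citet{yang2024} is
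\[
\hat\psi^{sc}=\frac1S\sum_{s=1}^S\Big(Y_{1,s}-\sum_iw_iY_{i,s}\Big).
\]
Their matching conditions ask that, for some constant $c\ge0$, almost surely
\begin{equation}
\label{eq:match}
\Big\|\bar F_1-\sum_iw_i\bar F_i\Big\|\le c\sqrt T,\quad
\Big\|Z_1-\sum_iw_iZ_i\Big\|\le c\sqrt{d_r},\quad
\Big\|X_1-\sum_iw_iX_i\Big\|\le c\sqrt{d_t}.
\end{equation}
Their model connects the two domains through shared latent factors $\mu_i\in\R^{d_u}$, and also allows domain-specific latent factors $\tilde\mu_i^Y$ and $\tilde\mu_i^F$.

\begin{assumption}[Factor model]
\label{assm:factor}
For all $i$, $s$, and $t$,
\begin{align}
Y_{i,s}&=\varrho_s+\varphi_s^\top X_i+\vartheta_s^\top\mu_i+\tilde\vartheta_s^\top\tilde\mu_i^Y+\alpha_{i,s}A_{i,s}+\varepsilon_{i,s},\label{eq:Y}\\
F_{i,t}&=\rho_t+\phi_t^\top Z_i+\theta_t^\top\mu_i+\tilde\theta_t^\top\tilde\mu_i^F+\epsilon_{i,t},\label{eq:F}
\end{align}
where $\alpha_{i,s}=Y_{i,s}^{(1)}-Y_{i,s}^{(0)}$ and the following hold.
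\begin{enumerate}
\item The loadings $\varphi_s,\vartheta_s,\tilde\vartheta_s,\phi_t,\theta_t,\tilde\theta_t$ are nonrandom, with norms at most $\bar\varphi,\bar\vartheta,\bar{\tilde\vartheta},\bar\phi,\bar\theta,\bar{\tilde\theta}$, respectively.
\item The smallest eigenvalue of $\sum_{t=1}^T\theta_t\theta_t^\top$ is at least $T\uxi>0$. Equivalently,
\begin{equation}
\label{eq:eig}
\sqrt{\uxi}\,\|x\|\le\Big(\frac1T\sum_{t=1}^T(\theta_t^\top x)^2\Big)^{1/2}\qquad\text{for all }x\in\R^{d_u}.
\end{equation}
\item The shocks $\epsilon_{i,t}$ are i.i.d.\ and sub-Gaussian with variance proxy $\bar\sigma^2$. Each of the families $\{\tilde\mu_i^Y\}$ and $\{\tilde\mu_i^F\}$ is i.i.d.\ and sub-Gaussian with variance proxy $\tau^2$. The shocks $\varepsilon_{i,s}$ have mean zero.
\item The weights are measurable with respect to the $\sigma$-field $\mathcal G$ generated by all of the $X_i$, $Z_i$, $\mu_i$, $\tilde\mu_i^F$, and $\epsilon_{i,t}$. The families $\{\varepsilon_{i,s}\}$ and $\{\tilde\mu_i^Y\}$ are independent of $\mathcal G$.
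\end{enumerate}
\end{assumption}

\subsection{Mean Imbalance and Bias}

For any unit-level quantity $O=(O_1,\dots,O_{J+1})$, we call $O_1-\sum_iw_iO_i$ its \emph{imbalance}. When the imbalance is integrable, we define the \emph{mean imbalance}
\[
D(O):=\E\Big[O_1-\sum_iw_iO_i\Big].
\]
The map $D$ is linear, and it sends any term common to all units to zero. It can therefore be applied directly to Equations~\eqref{eq:Y} and \eqref{eq:F}. The first then expresses the bias through $D(X)$ and $D(\mu)$, and the second controls $D(\mu)$. This leads to the following result.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{assm:cons} and \ref{assm:factor} hold, and suppose that $D(\bar F)$, $D(Z)$, and $D(X)$ exist and satisfy
\begin{equation}
\label{eq:meanmatch}
\|D(\bar F)\|\le c\sqrt T,\qquad \|D(Z)\|\le c\sqrt{d_r},\qquad \|D(X)\|\le c\sqrt{d_t}.
\end{equation}
Then
\begin{equation}
\label{eq:bound}
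\big|\E[\hat\psi^{sc}]-\psi_0\big|\le
\bar\varphi\sqrt{d_t}\,c+\frac{\bar\vartheta}{\sqrt{\uxi}}
\left\{\big(1+\bar\phi\sqrt{d_r}\big)c+\Big(\frac{\bar\sigma}{\sqrt T}+\bar{\tilde\theta}\,\tau\Big)\sqrt{2\log J}\right\}.
\end{equation}
\end{theorem}

The original bound is an immediate consequence.

\begin{corollary}[Theorem~4 of \citealp{yang2024}]
\label{cor:yang}
Under Condition~\eqref{eq:match} and Assumptions~\ref{assm:cons} and \ref{assm:factor},
\begin{align*}
\big|\E[\hat\psi^{sc}]-\psi_0\big|\le{}&
\Big(\bar\varphi\sqrt{d_t}+\frac{\bar\vartheta\,\bar\theta}{\uxi}+\frac{\bar\vartheta\,\bar\theta\,\bar\phi}{\uxi}\sqrt{d_r}\Big)c\\
&+\sqrt2\,\frac{\bar\vartheta\,\bar\theta}{\uxi}\,\bar\sigma\sqrt{\frac{\log(2J)}{T}}
+2\,\frac{\bar\vartheta\,\bar\theta\,\bar{\tilde\theta}}{\uxi}\,\tau\sqrt{\log(2J)}.
\end{align*}
Under exact matching ($c=0$), only the last two terms remain.
\end{corollary}

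To see why the order of the steps matters, let $\epsilon_i=(\epsilon_{i,1},\dots,\epsilon_{i,T})^\top$. The realized imbalance $\epsilon_1-\sum_iw_i\epsilon_i$ typically has a norm of order $\bar\sigma\sqrt T$. Taking norms before expectations would thus leave an error of order $\bar\sigma$ in the bound, however long the panel is. The least-squares step avoids this by projecting the noise onto the span of the loadings. In our proof the expectation does this job, because $\|D(\epsilon)\|\le\bar\sigma\sqrt{2\log J}$ for every $T$.

This removes most of the original argument. \citet{yang2024} substitute the least-squares solution into the target equation and obtain eight remainder terms. They then bound the operator norms of three loading matrices and of the inverse Gram matrix, compute the variance proxies of two transformed noise terms, and apply to each a maximal inequality over the simplex from \citep{rigollet2023}. We use Jensen's inequality in place of the maximal inequality, and apply it to the untransformed vectors $\epsilon_i$ and $\tilde\mu_i^F$. The substitution, the decomposition, the operator norms, and the transformed noise terms do not arise.

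Two concise arguments for related models are also close to ours. \citet[Section~4.2]{sun2025} split the bias into just two terms, for imperfect fit and for overfitting. Their split still requires constructing time weights from the factors, and then controlling the noise after these weights are applied. \citet[Proposition~1]{spruk2026} bounds the conditional bias by the noise-free part of the misfit, using the Cauchy--Schwarz inequality, and our use of \eqref{eq:eig} is the analogue of that step for the mean imbalance. That proposition does not bound the noise-free misfit by the observed misfit when the weights are fitted, which is the main difficulty in Corollary~\ref{cor:yang}.

\begin{remark}
Taking the trace of $\sum_t\theta_t\theta_t^\top$ gives $d_u\uxi\le\bar\theta^2$. Hence, the factor $\bar\vartheta/\sqrt{\uxi}$ in Theorem~\ref{thm:main} is at most $1/\sqrt{d_u}$ times the factor $\bar\vartheta\bar\theta/\uxi$ in Corollary~\ref{cor:yang}. This dependence on $\uxi$ is implicit in the leverage bound of \citet{spruk2026}. The smaller constants and the weaker Condition~\eqref{eq:meanmatch} are by-products of our proof, and could also be obtained by tightening the least-squares argument.
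\end{remark}

The next example shows that, under Condition~\eqref{eq:meanmatch}, the short argument loses essentially nothing. It is not used in the proofs.

\begin{example}
Let the latent factors be scalar, and let $e_1$ denote a first coordinate vector. Take
\[
\theta_t=\sqrt{\uxi},\qquad\tilde\theta_t=\bar{\tilde\theta},\qquad\vartheta_s=\bar\vartheta,\qquad\phi_t=\bar\phi e_1,\qquad\varphi_s=\bar\varphi e_1,\qquad\tilde\mu_i^Y=\varepsilon_{i,s}=0.
\]
Let $\epsilon_{i,t}$ be i.i.d.\ $\mathcal N(0,\bar\sigma^2)$ with $\bar\sigma>0$, and put $g_i=\sum_t\epsilon_{i,t}/(\bar\sigma\sqrt T)$ and $\tilde\mu_i^F=\tau g_i$, which Assumption~\ref{assm:factor} permits. Give all the weight to the control unit with the largest $g_i$, and write $a_J=\E[\max_{i\ge2}g_i]$. Then $D(\tilde\mu^F)=-\tau a_J$ and, by symmetry in $t$, each coordinate of $D(\epsilon)$ equals $-\bar\sigma a_J/\sqrt T$. Set $X_i$, $Z_i$, and $\mu_i$ to zero for the control units, and let
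\[
X_1=c\sqrt{d_t}\,e_1,\qquad Z_1=-c\sqrt{d_r}\,e_1,\qquad
\sqrt{\uxi}\,\mu_1=\big(1+\bar\phi\sqrt{d_r}\big)c+\Big(\frac{\bar\sigma}{\sqrt T}+\bar{\tilde\theta}\,\tau\Big)a_J.
\]
Each coordinate of $D(\bar F)$ equals $c$, so \eqref{eq:meanmatch} holds. The bias is $\bar\varphi\sqrt{d_t}\,c+\bar\vartheta\mu_1$, which is the right-hand side of \eqref{eq:bound} with $a_J$ in place of $\sqrt{2\log J}$. The expected maximum of $J$ independent standard Gaussians satisfies $a_1=0$ and $a_J/\sqrt{2\log J}\to1$ \citep[Chapter~2]{boucheron2013}. Thus \eqref{eq:bound} is attained at $J=1$, and asymptotically as $J\to\infty$. The example does not satisfy the almost-sure Condition~\eqref{eq:match}, and we do not claim optimality under that condition.
\end{example}

\section{Conclusion}
\label{sec:conc}

We proved the bias bound for synthetic control data fusion, at full strength, by working with mean imbalances. After expectations are taken, the contribution of overfitting is a vector whose norm is bounded uniformly in the number of reference periods, and there is no need to solve for the latent factors. The argument is specific to the bias. It does not give high-probability bounds on the realized error, such as those of \citet{benmichael2021}.

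\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2010)]{abadie2010}
Abadie, A., Diamond, A., and Hainmueller, J. (2010).
Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program.
\emph{Journal of the American Statistical Association}, 105(490):493--505.

\bibitem[Abadie and Gardeazabal(2003)]{abadie2003}
Abadie, A. and Gardeazabal, J. (2003).
The economic costs of conflict: A case study of the Basque Country.
\emph{American Economic Review}, 93(1):113--132.

\bibitem[Abadie and Zhao(2021)]{abadiezhao2021}
Abadie, A. and Zhao, J. (2021).
Synthetic controls for experimental design.
arXiv:2108.02196.

\bibitem[Ben-Michael et~al.(2021)]{benmichael2021}
Ben-Michael, E., Feller, A., and Rothstein, J. (2021).
The augmented synthetic control method.
\emph{Journal of the American Statistical Association}, 116(536):1789--1803.

\bibitem[Botosaru and Ferman(2019)]{botosaru2019}
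Botosaru, I. and Ferman, B. (2019).
On the role of covariates in the synthetic control method.
\emph{The Econometrics Journal}, 22(2):117--130.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[O'Donnell(2014)]{odonnell2014}
O'Donnell, R. (2014).
\emph{Analysis of Boolean Functions}.
Cambridge University Press.

\bibitem[Rigollet and H\"utter(2023)]{rigollet2023}
Rigollet, P. and H\"utter, J.-C. (2023).
High-dimensional statistics.
arXiv:2310.19244.

\bibitem[Russo and Zou(2020)]{russo2020}
Russo, D. and Zou, J. (2020).
How much does your data exploration overfit? Controlling bias via information usage.
\emph{IEEE Transactions on Information Theory}, 66(1):302--323.

\bibitem[Spruk(2026)]{spruk2026}
Spruk, R. (2026).
Synthetic control under out-of-span common shocks: Diagnosis, exposure balance and correction.
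arXiv:2610.05535.

\bibitem[Sun et~al.(2025)]{sun2025}
Sun, L., Ben-Michael, E., and Feller, A. (2025).
Using multiple outcomes to improve the synthetic control method.
arXiv:2311.16260, version of February 2025.

\bibitem[Talagrand(1996)]{talagrand1996}
Talagrand, M. (1996).
How much are increasing sets positively correlated?
\emph{Combinatorica}, 16(2):243--258.

\bibitem[Yang et~al.(2024)]{yang2024}
Yang, Z., Lee, S.~H., K\"ohler, J.~R., and Ghassami, A. (2024).
Causal data fusion for panel data without a pre-intervention period.
arXiv:2410.16391, version of February 6, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

We first bound the mean imbalance of the noise.

\begin{lemma}
\label{lem:noise}
Let $V_1,\dots,V_{J+1}$ be sub-Gaussian vectors with variance proxy $\sigma^2$, of any common dimension and with any dependence on each other and on $w$. Then $\|D(V)\|\le\sigma\sqrt{2\log J}$.
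\end{lemma}

\begin{proof}
If $\sigma=0$, every $V_i$ vanishes. Otherwise, rescale so that $\sigma=1$. Since $\E[V_1]=0$, the nonrandom vector $v:=\E[\sum_iw_iV_i]$ equals $-D(V)$. By Jensen's inequality for the average $\E\sum_iw_i(\cdot)$, and then by $w_i\le1$,
\[
e^{\|v\|^2}
=\exp\Big(\E\sum_iw_i\,v^\top V_i\Big)
\le\E\sum_iw_i\,e^{v^\top V_i}
\le\sum_i\E\,e^{v^\top V_i}
\le J\,e^{\|v\|^2/2}.
\]
Hence, $\|v\|^2\le2\log J$.
\end{proof}

\paragraph{Reference domain.}
Applying $D$ to Equation~\eqref{eq:F} gives, for each $t$,
\[
\theta_t^\top D(\mu)=D(\bar F)_t-\phi_t^\top D(Z)-D(\epsilon)_t-\tilde\theta_t^\top D(\tilde\mu^F).
\]
Here $D(\mu)$ exists: the same identity holds before taking expectations, its right-hand side is integrable, and so the imbalance of $\mu$ is integrable by \eqref{eq:eig}.

Now take the root mean square over $t$. Using \eqref{eq:eig} on the left, and the triangle and Cauchy--Schwarz inequalities on the right,
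\begin{equation}
\label{eq:latent}
\begin{aligned}
\sqrt{\uxi}\,\|D(\mu)\|
&\le\frac{\|D(\bar F)\|}{\sqrt T}+\bar\phi\,\|D(Z)\|+\frac{\|D(\epsilon)\|}{\sqrt T}+\bar{\tilde\theta}\,\|D(\tilde\mu^F)\|\\
&\le\big(1+\bar\phi\sqrt{d_r}\big)c+\Big(\frac{\bar\sigma}{\sqrt T}+\bar{\tilde\theta}\,\tau\Big)\sqrt{2\log J}.
\end{aligned}
\end{equation}
The second line uses \eqref{eq:meanmatch} and Lemma~\ref{lem:noise}. The lemma applies to the vectors $\epsilon_i\in\R^T$ with variance proxy $\bar\sigma^2$ because their coordinates are independent.

\paragraph{Target domain.}
Apply $D$ to Equation~\eqref{eq:Y} and average over $s$. The left-hand side becomes $\E[\hat\psi^{sc}]$ and the treatment term becomes $\psi_0$. The terms in $\tilde\mu_i^Y$ and $\varepsilon_{i,s}$ vanish, because these variables have mean zero and are independent of $w$. Therefore,
\[
\big|\E[\hat\psi^{sc}]-\psi_0\big|
=\Big|\frac1S\sum_{s=1}^S\big\{\varphi_s^\top D(X)+\vartheta_s^\top D(\mu)\big\}\Big|
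\le\bar\varphi\sqrt{d_t}\,c+\bar\vartheta\,\|D(\mu)\|,
\]
and \eqref{eq:latent} gives \eqref{eq:bound}. \qed

\subsection*{Proof of Corollary~\ref{cor:yang}}

Condition~\eqref{eq:match} implies \eqref{eq:meanmatch}, since the norm of a mean is at most the mean of the norm. Taking a unit vector $x$ in \eqref{eq:eig} gives $\sqrt{\uxi}\le\bar\theta$, that is, $1/\sqrt{\uxi}\le\bar\theta/\uxi$. Finally, $\sqrt{2\log J}\le\sqrt2\sqrt{\log(2J)}\le2\sqrt{\log(2J)}$. Each term of \eqref{eq:bound} is thus at most the corresponding term of the corollary. \qed

\end{document}
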